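# Chaos from Weight Sharing: Lyapunov Spectrum and Initialization of Deep Convolutional Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully connected Gaussian Leaky ReLU network, activations and gradients grow at the same exponential rate, so one weight variance stabilizes both. We prove that convolutional networks behave differently: they are chaotic at every variance. For zero-padded networks with $d$ channels and images of side $n$, we show that the infinite-depth Lyapunov exponents exist. We compute the leading ones to first order in $1/d$, for large $n$ and $d$ with no relation between the two. Any prescribed number of Jacobian exponents exceed the activation exponent by $(\kappa+o(1))/(2d)$, where $\kappa\in(1,2)$ is explicit in the slope. Hence no scale stabilizes both passes, and distinct inputs do not collapse onto one ray. When the number of channels is large compared with the image, we also determine the profile of the unstable spectrum. Planar images have asymptotically $4/9$ unstable directions per pixel.

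## 1 Introduction

A deep network can begin to learn only if signals survive its random initial layers, forwards as activations and backwards as gradients. He initialization [11] arranges this for second moments. Kogler, Schwarz and Kittle [12] showed that at finite width the typical size of the activations is governed by a Lyapunov exponent. They computed it for fully connected Leaky ReLU networks and proposed the variance that makes it zero. In that setting a sign symmetry [10] gives the Jacobian the same top exponent, so their rule also stabilizes gradients.

He initialization was designed for convolutional networks, and one would like to know its Lyapunov correction there. We show that no single correction exists, because sharing weights across pixels makes the network chaotic.

Fix $\alpha\in(0,1)$ and a spatial dimension $m\ge1$. Put $\phi(z)=\max(z,\alpha z)$, $\Lambda=\{1,\dots,n\}^m$ and $K=\{-1,0,1\}^m$. An *image* is a map $X:\Lambda\to\mathbb R^d$, extended by zero outside $\Lambda$. The network is
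$$X_\ell(x)=\phi\Big(\sum_{a\in K}W_{\ell,a}X_{\ell-1}(x+a)\Big),\qquad x\in\Lambda,\tag{1}$$
where the $d\times d$ matrices $W_{\ell,a}$ have independent $\mathcal N(0,\sigma^2)$ entries. For $m=2$ this is the usual stack of $3\times3$ convolutions.

**Law of Large Numbers.** At fixed $n$ and $d$, the norm of $X_\ell$ has a deterministic growth rate $\lambda_{\rm act}$. The singular values of the Jacobian have deterministic growth rates $\lambda_1\ge\lambda_2\ge\cdots$.

**Two different exponents.** Let $\lambda_{\rm mf}$ be the rate predicted by second moments, and put
$$\kappa=\frac{2(1+\alpha^4)}{(1+\alpha^2)^2}.$$
Our main theorem states that, for each fixed $k$, as $\min(n,d)\to\infty$,
$$\lambda_{\rm act}=\lambda_{\rm mf}-\frac{3\kappa-1+o(1)}{4d},\qquad \lambda_k=\lambda_{\rm mf}-\frac{\kappa-1+o(1)}{4d}.\tag{2}$$
Depth tends to infinity first, and the image may be arbitrarily large compared with the number of channels. The number $3\kappa-1$ is the constant $C_\alpha$ of [12]. So the activations receive the correction of a fully connected network of width $d$, however many pixels there are, while the Jacobian does not.

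**Many unstable directions.** A fully connected network has no exponent above $\lambda_{\rm act}$. By (2), a convolutional network has arbitrarily many. With enough channels, their number is proportional to the number of pixels.

**Outline and Contributions.**

- **Limit theorems.** We prove a Law of Large Numbers for activations and Jacobians, and a Central Limit Theorem for activations. (Section 3)
- **Chaos for all large images.** We prove (2), with a lower bound that holds for every perturbation transverse to the input. (Theorem 4.1)
- **The unstable spectrum.** For many channels, it is linear and contains about $(2n/3)^m$ exponents. (Theorem 4.2)
- **Consequences.** No variance stabilizes both passes, and representations do not collapse. (Corollaries 4.3 and 4.4)

All proofs are in the appendix.

## 2 Related Work

**He and Lyapunov initialization.** He et al. [11] observed that the forward and backward second-moment conditions essentially coincide. The exponent of [12] accounts for the difference between second moments and typical values. Our existence proof follows the route of [12], through a Doeblin condition on the sphere. Verifying that condition needs a new argument, since a layer can have far fewer weights than an image has entries.

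**Jacobians at finite width.** Newman [17] computed the Lyapunov spectrum of Gaussian matrix products. Hanin and Nica [10] used sign symmetry to reduce fully connected ReLU Jacobians to products with independent masks, and Haas et al. [9] study the exponents of masked products. Caesar [4] derives the $1/d$ shift of the edge of chaos in fully connected networks. The reduction to independent masks is unavailable for (1), because flipping a filter changes all pixels at once.

**Convolutional networks.** Xiao et al. [20] found that, with infinitely many channels and periodic boundaries, convolutional and fully connected networks have the same order-to-chaos transition. The effect in (2) vanishes in that limit. The closest finite-channel work is that of Labatie [14], who shows that the logarithms of signal and noise moments drift downwards, with bounds that do not separate the two drifts. Finite-channel convolutional networks are studied numerically in [15, 18]. The spatial decorrelation of tangents used below is related to the shattered gradients of [2].

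**Methods.** We borrow the path representation of directed polymers [7], the Donsker–Varadhan variational idea [8] and the small-ball method [13]. The passage from a positive exponent to repulsion of nearby orbits follows an idea of Baxendale and Stroock [3].

## 3 Limit Theorems for Convolutional Leaky ReLU Networks

**Probabilistic Setup and Notation.** We write $|\cdot|$ for the Euclidean norm. Let $J_\ell$ be the Jacobian of $X_0\mapsto X_\ell$, computed by the chain rule with $\phi'(0)=1$. Put
$$\sigma_{\rm He}^2=\frac{2}{3^md(1+\alpha^2)},\qquad \varrho_n=\Big(\frac{1+2\cos\frac{\pi}{n+1}}3\Big)^m,\qquad \lambda_{\rm mf}=\log\frac{\sigma}{\sigma_{\rm He}}+\frac12\log\varrho_n .$$
The factor $\varrho_n$ accounts for the energy lost through the boundary.

**Theorem 3.1 (Law of Large Numbers and Central Limit Theorem).** *Let $d\ge3$. There are real numbers $\lambda_{\rm act}$, $\lambda_1\ge\dots\ge\lambda_{dn^m}$ and $\gamma\ge0$ such that, for every input $X_0\ne0$,*
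$$\frac1\ell\log|X_\ell|\to\lambda_{\rm act},\qquad \frac1\ell\log\|\wedge^kJ_\ell\|\to\lambda_1+\dots+\lambda_k$$
*almost surely and in $L^1$. Moreover, $\ell^{-1/2}(\log|X_\ell|-\ell\lambda_{\rm act})$ converges in distribution to $\mathcal N(0,\gamma^2)$.*

## 4 Lyapunov Spectrum and Initialization

**Formulas for the Lyapunov Exponents.** The following is our main result.

**Theorem 4.1.** *For every $k\ge1$ and $\varepsilon>0$ there is $n_0=n_0(\alpha,m,k,\varepsilon)$ such that, for all $n,d\ge n_0$ and all $\sigma>0$,*
$$\Big|\lambda_{\rm act}-\lambda_{\rm mf}+\frac{3\kappa-1}{4d}\Big|\le\frac\varepsilon d,\qquad \max_{j\le k}\Big|\lambda_j-\lambda_{\rm mf}+\frac{\kappa-1}{4d}\Big|\le\frac\varepsilon d .$$
*Moreover, for all linearly independent images $X_0,Y^1,\dots,Y^k$,*
$$\liminf_{\ell\to\infty}\frac1\ell\,\mathbb E\log\operatorname{dist}\big(J_\ell Y^k,\ J_\ell\operatorname{span}(X_0,Y^1,\dots,Y^{k-1})\big)\ge\lambda_{\rm mf}-\frac{\kappa-1}{4d}-\frac\varepsilon d.\tag{3}$$

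In the next theorem $k$ grows with the number of pixels. Let $U(n,d)$ be the number of indices $k$ with $\lambda_k>\lambda_{\rm act}$.

**Theorem 4.2 (Unstable spectrum).** *If $k_n\ge1$ and $k_n/n^m\to z\in[0,\infty)$, then*
$$\lim_{n\to\infty}\limsup_{d\to\infty}\Big|2d(\lambda_{k_n}-\lambda_{\rm act})-\kappa\big(1-(3/2)^mz\big)\Big|=0 .$$
*In particular, $\lim_n\limsup_d|U(n,d)/n^m-(2/3)^m|=0$.*

**Lyapunov Initialization.** By homogeneity, changing $\sigma$ shifts all exponents by the change in $\log\sigma$. Theorem 4.1 therefore gives two distinct critical scales.

**Corollary 4.3.** *As $\min(n,d)\to\infty$, the scales at which $\lambda_{\rm act}=0$ and $\lambda_1=0$ are, respectively,*
$$\sigma_{\rm He}\,\varrho_n^{-1/2}\,e^{(3\kappa-1+o(1))/(4d)}\qquad\text{and}\qquad\sigma_{\rm He}\,\varrho_n^{-1/2}\,e^{(\kappa-1+o(1))/(4d)} .$$
*At every scale, $\max(|\lambda_{\rm act}|,|\lambda_1|)\ge(\kappa-o(1))/(4d)$.*

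Normalizing each layer to $\hat X_\ell=X_\ell/|X_\ell|$ does not remove the instability, since (3) concerns directions transverse to $X_\ell$. The instability does keep inputs apart.

**Corollary 4.4 (No collapse).** *If $n$ and $d$ exceed a constant depending on $\alpha$ and $m$, there is $b>0$ such that, for any two nonzero inputs on different rays sent through the same network,*
$$\sup_\ell\ \mathbb E\,|\hat X_\ell-\hat X'_\ell|^{-b}<\infty .$$

## 5 Limitations and Extensions

**Other architectures.** We treat Gaussian kernels of side three, without biases or strides. The lower bound uses the boundary of the image and does not cover circular padding.

**Quantitative questions.** The threshold $n_0$ is not explicit. Theorem 4.2, unlike Theorem 4.1, takes its limits in a fixed order. We do not prove that $U(n,d)$ is proportional to $n^m$ at fixed $d$. All results concern initialization, and we report no training experiments.

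## 6 Conclusion

A convolutional Leaky ReLU network has the activation correction of a fully connected one, but a different Lyapunov spectrum. For small slopes, its Jacobian outgrows its activations by a factor of about $e$ every $d$ layers, in many directions at once. A choice of variance can neutralize either rate, but not both.

## A Organization of the Appendix

Section B proves Theorem 3.1. Sections C and D contain the one-layer estimates and the averaging tools. Sections E and F prove the upper and lower bounds of Theorem 4.1. Section G proves Theorem 4.2, and Section H proves Corollary 4.4.

**Idea of proofs.** Each layer multiplies a squared norm by an average of $d$ independent channel contributions. The logarithm then loses their variance divided by $2d$. The activation vectors at different pixels become nearly parallel, so a channel sees a single Gaussian, and the variance is $3\kappa-1$. The tangent vectors at different pixels become nearly orthogonal, so their Gaussians average out. Only the common slope of $\phi$ fluctuates, and the variance is $\kappa-1$.

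The difficulty is to maintain this orthogonality at infinite depth. Finite width can realign tangents at rate $1/d$. Disagreements between the slopes at two pixels separate them, at a rate given by the angle between the activations. We must show that these angles tend to zero but are much larger than $1/d$.

The boundary provides this. In a corner cube of side $R\sqrt d$, the energy profile is approximately analytic and vanishes at the wall. Patches at different places therefore cannot be parallel. Confining the tangent to this cube costs only $O(R^{-2}/d)$, whatever the size of the image.

## B Proof of Limit Theorems

Let $\mathcal W$ be the vector space of convolution operators on images, and let $A_\ell\in\mathcal W$ be the operator of layer $\ell$. The variable $\Gamma_\ell=\alpha^{-1}\max(\|A_\ell\|,\|A_\ell^{-1}\|)$ bounds the Lipschitz constants of the layer, of its Jacobian, and of their inverses.

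A nonzero polynomial $f$ of degree $j$ in Gaussian variables satisfies $\mathbb P(|f|\le\varepsilon)\le C_f\varepsilon^{1/j}$ [5]. This applies to $\det A_\ell$, since $I\in\mathcal W$. By Cramer's rule, $\log\Gamma_\ell$ has a finite exponential moment.

**Lemma B.1.** *There are $L_0$, $\delta_0>0$ and a probability measure $\vartheta$, supported on a compact set $\mathcal K$ of unit images with positive entries, such that the law of $\hat X_{L_0}$ dominates $\delta_0\vartheta$ for every input.*

*Proof.* Choose a nonzero pixel of the input. Using shift kernels, move it to $(1,\dots,1)$ and then to $(n,\dots,n)$, in $2(n-1)$ layers. It remains nonzero, and every other pixel is lost through the boundary. One more layer sends it to the all-ones vector. Then $n-1$ layers with all weights one produce a fixed image $X_*$ with positive entries. By continuity and compactness of the sphere, any given neighbourhood of $\hat X_*$ is reached at this time with probability bounded below, uniformly in the input.

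Next work over $\mathbb C$. The Zariski closures in $\mathrm{GL}$ of the sets $(\mathcal W\cap\mathrm{GL})^L$ are irreducible and increasing. They stabilize at a closed submonoid, which is therefore an algebraic group. Its Lie algebra $\mathfrak g$ contains $\mathcal W$.

Write $\mathsf e_{ij}$ for matrix units. The matrices $T$ on $\mathbb C^\Lambda$ with $T\otimes\mathsf e_{ij}\in\mathfrak g$ for all $i\ne j$ form an algebra, because $d\ge3$ and
$$[T\otimes\mathsf e_{il},\,T'\otimes\mathsf e_{lj}]=TT'\otimes\mathsf e_{ij}$$
for distinct $i,l,j$. This algebra contains the shifts. By the construction above it contains every $\mathsf e_{xy}$. The matrices $\mathsf e_{xy}\otimes\mathsf e_{ij}$ with $i\neq j$ generate $\mathfrak{sl}$, and $I\in\mathfrak g$. Thus $\mathfrak g=\mathfrak{gl}$.

For some $L$, the product map on $\mathcal W^L$ is consequently a submersion at generic points, including a point with positive real weights. Restricted to the event that all weights are positive, the law of $A_L\cdots A_1$ dominates a multiple of Lebesgue measure on an open set of matrices. On this event the network acts linearly on positive images. This gives a common minorization for all inputs near $\hat X_*$. ∎

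*Proof of Theorem 3.1.* By Lemma B.1 and [16, Theorem 16.0.2], the chain $\hat X_\ell$ converges exponentially fast in total variation to a unique stationary law, uniformly in the input.

Under that law, the ergodic theorems of Birkhoff and Kingman give the almost sure limits. The one-layer Jacobians are invertible, so the event that these limits hold is unchanged by deleting initial layers. It therefore has probability one for every input. Domination by averages of the $\log\Gamma_\ell$ gives convergence in $L^1$.

The conditional mean of $\log(|X_{\ell+1}|/|X_\ell|)$ is a bounded function of $\hat X_\ell$, so its Poisson equation has a bounded solution. Hence $\log|X_\ell|-\ell\lambda_{\rm act}$ is within a bounded distance of a martingale with increments at most $\log\Gamma_\ell+O(1)$ in absolute value. Its conditional variances obey the ergodic theorem, and the martingale Central Limit Theorem applies. ∎

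Since $J_\ell X_0=X_\ell$, the Jacobian induces maps between the quotients by $\mathbb RX_0$ and $\mathbb RX_\ell$. The same proof gives exponents $\lambda_k^\perp$ for these maps. Interlacing of singular values gives
$$\lambda_{k+1}\le\lambda_k^\perp\le\lambda_k.\tag{4}$$

For a linear map $J$ and standard Gaussian vectors $Y^i$, the ratio $|JY^1\wedge\dots\wedge JY^k|/\|\wedge^kJ\|$ is at least the absolute determinant of a $k\times k$ standard Gaussian matrix. By Borel–Cantelli and Fubini, almost every choice of the $Y^i$ is therefore *typical*: $|J_\ell Y^1|$ has exponent $\lambda_1$, and the distance in (3) has exponent $\lambda_k^\perp$, almost surely and in $L^1$.

## C One-Layer Estimates

Fix $k$. Constants $c,C>0$ depend only on $\alpha,m,k$, and $d$ is large. We index layers by $t$ and write $\mathbb E_t$ for conditioning on the first $t$ layers.

By homogeneity we may give $\phi$ the slopes $\alpha_+=\sqrt{2/(1+\alpha^2)}$ and $\alpha_-=\alpha\alpha_+$, and give the weights variance $1/(3^md)$. The squares of the slopes then average to $1$, their fourth powers average to $\kappa$, and $2\lambda_{\rm mf}=\log\varrho_n$.

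For $f$ vanishing off $\Lambda$ and $x\in\Lambda$, let $pf(x)=3^{-m}\sum_{a\in K}f(x+a)$. The function $h(x)=\prod_i\sin\frac{\pi x_i}{n+1}$ satisfies $ph=\varrho_nh$. The Markov kernel
$$\hat p(x,y)=\frac{p(x,y)h(y)}{\varrho_nh(x)}$$
is reversible for the probability measure $\mu\propto h^2$, and its nonzero entries are at least $6^{-m}$.

The *patch* of an image is $\bar Y(x)=3^{-m/2}(Y(x+a))_{a\in K}$ for $x\in\Lambda$, and zero otherwise. A *tangent* is a sequence $Y_t=J_tY_0$. The activations form one. Every tangent satisfies
$$Y_{t+1}(x)=d^{-1/2}D(x)G\bar Y_t(x),\qquad D(x)=\operatorname{diag}\phi'(G\bar X_t(x)),$$
where $G$ is a fresh matrix with $d$ independent standard Gaussian rows. We write $g$ for one row. Almost surely no pixel of $X_t$ vanishes for $t\geq n$, and we assume this from now on.

The map $g\mapsto-g$ shows that $\phi'(g\cdot\bar X(x))$ is uniform on $\{\alpha_\pm\}$ and independent of every even function of $g$. We call this *sign symmetry*. It implies that, given the past, $|Y_{t+1}(x)|^2/|\bar Y_t(x)|^2$ is distributed as $\xi$, the mean of $d$ independent copies of $\phi(\mathcal N(0,1))^2$. For each fixed $b$,
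$$\mathbb E\xi=1,\qquad \|\xi-1\|_b\le C_bd^{-1/2},\qquad\|1/\xi\|_b\le C_b .$$
Taylor expansion gives
$$\mathbb E\xi^{-1}\le1+\frac Cd,\qquad\mathbb E\log\xi=-\frac{3\kappa-1}{2d}+O(d^{-3/2}).$$
Thus $\varrho_n^{-t}\sum_xh(x)|Y_t(x)|^2$ is a martingale whose successive ratios are convex combinations of copies of $\xi$. By Jensen's inequality,
$$\tfrac12\mathbb E\log\xi\le\lambda_{\rm act}-\lambda_{\rm mf}\le\lambda_1-\lambda_{\rm mf}\le0.\tag{5}$$

Fix tangents $Y^0=X,Y^1,\dots,Y^k$. For $x\in\Lambda$, $y\in\mathbb Z^m$ and $\eta\in(0,1]$, define
$$q(x)=|X(x)|^2,\qquad \omega(x,y)=\min_{b\ge0}|X(x)-bX(y)|^2,\qquad \omega_\eta=\Big(\frac1\omega+\frac1{\eta^2q}\Big)^{-1},$$
$$s(x)=\operatorname{dist}^2\big(Y^k(x),\operatorname{span}\{Y^i(x):i<k\}\big).$$
Define $s(x,y)$ in the same way, with $Y^0(y),\dots,Y^k(y)$ added to the span. A bar denotes the same quantity computed from patches, and $\theta(x,y)$ is the angle between $\bar X(x)$ and $\bar X(y)$.

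These five quantities are concave homogeneous functions of Gram matrices, and they can only increase when the vectors at $y$ are deleted. Viewed as a function of $x$ with $y-x$ fixed, each therefore satisfies
$$\bar f\ge pf,\tag{6}$$
with equality for $q$.

**Lemma C.1 (Least squares).** *Suppose the $k+1$ patches are linearly independent at each site. For weights $w_y\ge0$, not all zero, let*
$$S=\min_b\sum_yw_y\Big|\bar Y_t^k(y)-\sum_{i<k}b_i\bar Y_t^i(y)\Big|^2,\qquad \Delta=1-\frac1{S^2}\sum_{y,y'}w_yw_{y'}\,\bar s(y,y')\,\bar s(y')\in[0,1].$$
*Define $S^+$ like $S$, with $Y_{t+1}$ in place of $\bar Y_t$. Then*
$$\mathbb E_t\log\frac{S^+}S\ge-\frac{\kappa-1}{2d}-\frac{C\sqrt\Delta}d-Cd^{-3/2}.$$

*Proof.* Apply Gram–Schmidt to $\bar Y^0,\dots,\bar Y^k$ in the $w$-weighted inner product, obtaining $E_0,\dots,E_k$. Put
$$\Sigma_{ij}(g)=\sum_yw_y\,\phi'(g\cdot\bar X(y))^2\,(g\cdot E_i(y))(g\cdot E_j(y)),$$
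and let $\hat\Sigma$ be its average over the rows. Then $S^+/S$ is the Schur complement of the last entry of $\hat\Sigma$.

By sign symmetry $\mathbb E\Sigma=I$, so $\hat\Sigma-I=O(d^{-1/2})$ in every $L^b$. For a unit vector $v$, the variable $v^T\hat\Sigma v$ is a convex combination of copies of $\xi$. Also $(\det\hat\Sigma)^{-1/2}$ is the spherical average of $(v^T\hat\Sigma v)^{-(k+1)/2}$. Hence $\|\hat\Sigma^{-1}\|$ has bounded moments, and Taylor expansion gives
$$\mathbb E_t\log\frac{S^+}S=-\frac1d\Big(\frac12\operatorname{Var}\Sigma_{kk}+\sum_{i<k}\mathbb E\Sigma_{ik}^2\Big)+O(d^{-3/2}).\tag{7}$$

Set $\nu_y=w_y|E_k(y)|^2$. Where $\nu_y>0$, define $\delta_{yy'}\in[0,1]$ by $1-\delta_{yy'}^2=\bar s(y,y')/(S|E_k(y)|^2)$. Since $S|E_k(y')|^2\ge\bar s(y')$, we have $\sum\nu_y\nu_{y'}\delta_{yy'}^2\le\Delta$.

Expand the second moments in (7) as sums over $(y,y')$. In each term, $g\cdot E_k(y)/|E_k(y)|$ is within $O(\delta_{yy'})$, in every $L^b$, of a standard Gaussian independent of all the other factors. Make this replacement. The terms of $\mathbb E\Sigma_{ik}^2$ become zero, and Cauchy–Schwarz bounds the total error by $C\sqrt\Delta$. In $\mathbb E\Sigma_{kk}^2$, bound the product of the two squared slopes by the average of their fourth powers. Sign symmetry then gives $\mathbb E\Sigma_{kk}^2\le\kappa+C\sqrt\Delta$. ∎

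**Lemma C.2 (Small angles decay slowly).** *If $\bar\omega_t(x,y)>0$, then*
$$\mathbb E_t\log\omega_{\eta,t+1}(x,y)\ge\log\bar\omega_{\eta,t}(x,y)-C(\eta+1/d).$$

*Proof.* Normalize $\bar q(x)=1$. Put $\varsigma=\bar\omega^{1/2}$ and $T=\omega_{t+1}/\bar\omega_t$. The inequality $|\phi(z)-\phi(z')|\ge\alpha_-|z-z'|$ bounds $T$ below by $\alpha_-^2$ times the least eigenvalue of a normalized $2\times2$ Wishart matrix. So $\|1/T\|_2\le C$. We claim that
$$\mathbb E_tT^{-1}\le1+C\varsigma+C/d .$$

We may assume $\varsigma<1/2$, so that $\varsigma=\sin\theta$ with $\theta$ acute. In one row, write the normalized pre-activations as $z'$ and $z=z'\cos\theta+\varsigma\zeta$, with $z',\zeta$ independent standard Gaussians. The variable $v=(\phi(z)-\cos\theta\,\phi(z'))/\varsigma$ satisfies $|v|\le\alpha_+|\zeta|$. It equals $\phi'(z')\zeta$ unless $|z'|\le2\varsigma|\zeta|$. Hence $\mathbb Ev^2=1+O(\varsigma)$ and $\mathbb E\,v\phi(z')=O(\varsigma)$. With brackets denoting averages over rows,
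$$[v^2]-\frac{[v\phi(z')]^2}{[\phi(z')^2]}\le T\le[v^2].$$
So $\mathbb E_tT\ge1-C\varsigma-C/d$ and $\|T-1\|_4\le C(\varsigma+d^{-1/2})$. The claim follows from $T^{-1}=2-T+(T-1)^2/T$.

Since $\varsigma^{-1}\le\eta(\varsigma^{-2}+\eta^{-2})$, the claim gives $\mathbb E_t\,\omega_{\eta,t+1}^{-1}\le(1+C\eta+C/d)\,\bar\omega_{\eta,t}^{-1}$. Now apply Jensen's inequality. ∎

**Lemma C.3 (Slopes separate tangents).** *Let $M\ge C$ and $d\ge M^2$. If $\bar s_t(x,y)>0$, then*
$$\mathbb E_t\log s_{t+1}(x,y)\ge\log\bar s_t(x,y)-\frac Cd+\frac{cM}d\Big(1-\frac{\bar s_t(x,y)}{\bar s_t(x)}\Big)\mathbf 1\{y\in\Lambda,\ \sin\theta_t(x,y)\ge M/d\}.$$

*Proof.* Normalize $\bar s(x,y)=1$. Let $\mathcal V$ be the span in its definition, so $\dim\mathcal V\le2k+1$. Write $\bar Y^k(x)=V+E$, with $V\in\mathcal V$ and $E$ a unit vector orthogonal to $\mathcal V$.

The restriction $G|_{\mathcal V}$ determines $D=D(x)$ and the span defining $s_{t+1}(x,y)$. Let $\Pi$ project onto the orthogonal complement of that span. The vector $\zeta=GE$ is independent of $G|_{\mathcal V}$, and
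$$s_{t+1}(x,y)=|v+d^{-1/2}\Pi D\zeta|^2,\qquad v=d^{-1/2}\Pi DGV .$$

For a centred Gaussian vector $Z$, the variable $|bv+Z|$ is stochastically increasing in $b\ge0$ [1]. We may therefore shrink $v$ to squared length $\min(|v|^2,M/d)$. The resulting variable $T$ satisfies
$$\mathbb ET\ge1+\mathbb E\min(|v|^2,M/d)-C/d,\qquad\|T-1\|_4\le Cd^{-1/2}.$$
Shrinking $v$ to zero shows $\|1/T\|_2\le C$. Since $\log T\ge T-1-(T-1)^2/T$,
$$\mathbb E_t\log s_{t+1}(x,y)\ge\mathbb E\min(|v|^2,M/d)-C/d .$$
It remains to show that, when $\sin\theta\ge M/d$, we have $d|v|^2\ge cM(\bar s(x)-1)$ with probability at least $1/2$.

The number $d|v|^2$ is the minimum of $\sum_{\rm rows}F(g)^2$ over a family of functions
$$F(g)=\phi'(g\cdot\bar X(x))\,g\cdot V_1-\phi'(g\cdot\bar X(y))\,g\cdot V_2,$$
where $V_1,V_2\in\mathcal V$ and $\operatorname{dist}^2(V_1,\mathbb R\bar X(x))\ge\bar s(x)-1$.

Write the normalized pre-activations at $y$ and $x$ as $\tau\sin\theta$ and $(\tau\cos\theta+z)\sin\theta$, where $z$ is standard Gaussian and independent of $\tau$. Call a row *special* if $|\tau|\le1$. This has probability at least $\frac13\sin\theta$. In a special row, the density of $\tau$ is bounded above and below on $[-1,1]$.

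As a function of $z$ alone, $F$ is affine on each side of $-\tau\cos\theta\in[-1,1]$. Its jump there is
$$(\alpha_+-\alpha_-)(b_1\tau+b_2\chi),\qquad b_1^2+b_2^2=\operatorname{dist}^2(V_1,\mathbb R\bar X(x)),$$
with $\chi$ standard Gaussian and independent of $\tau$ and $z$. One of the two one-sided limits is at least half the jump in absolute value. An affine function $f$ satisfies $|f|\ge|f(0)|/2$ on at least a third of $[0,1]$. Thus every $F$ in the family satisfies
$$\mathbb P\big(F^2\ge c(\bar s(x)-1)\ \big|\ \text{special}\big)\ge c .$$

These events are Boolean combinations of boundedly many half-spaces of $\mathcal V$, so they have bounded VC dimension. For such a class, empirical frequencies converge uniformly, at a rate independent of the distribution [19]. For large $M$, with probability at least $1/2$ there are at least $M/6$ special rows, and every $F$ meets the bound on a fixed fraction of them. ∎

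## D Averages over Depth

Call the initial data *generic* if $Y^0(x),\dots,Y^k(x)$ are linearly independent at every site, and $\omega(x,y)$ and $s(x,y)$ are positive for $y\ne x$.

Linearly independent initial images are almost surely generic from layer $2n$ on. Indeed, the space of linear relations among the $Y^i_{t+1}(x)$ is almost surely the intersection of the corresponding spaces at the neighbours of $x$ at time $t$. It is therefore trivial after $n$ layers. For $r\ne0$, the quantities $\omega(x,x+r)$ and $s(x,x+r)$ are then positive at the sites with $x+r\notin\Lambda$. Positivity spreads by (6) and Lemmas C.2 and C.3.

We start from deterministic generic data. For a free ultrafilter $\mathcal U$, put
$$\langle F\rangle=\lim_{T\to\mathcal U}\frac1T\sum_{t<T}\mathbb EF_t .$$
This average is positive and linear, and it is invariant under time shifts of bounded quantities.

In Sections D–F we consider an arbitrary sequence with $\min(n,d)\to\infty$. Each member has its own initial data and ultrafilter. The symbol $o(1)$ refers to this sequence, and "in probability" refers to $\mathbf P(\cdot)=\langle\mathbf 1_{(\cdot)}\rangle$. Uniformly chosen sites are independent of the weights. Constants $C'$ may depend on parameters that are fixed along the sequence.

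For the corner cube $\Lambda_N=\{1,\dots,N\}^m$, define $p_N,h_N,\hat p_N,\mu_N$ as before. Call $N$ *admissible* if $N=n$ or $\sqrt d\le N\le n$. In that case $0\le\log(\varrho_n/\varrho_N)\le C/d$. For positive $f$ on $\Lambda_N$,
$$\mu_N(\log p_Nf)=\mu_N(\log f)+\log\varrho_N+\mathcal J(f),\tag{8}$$
where
$$\mathcal J(f)=\mu_N\big(\log\hat p_N(f/h_N)-\hat p_N\log(f/h_N)\big)\ge0 .$$

**Lemma D.1 (Entropy bound).** *Let $N$ be admissible. Let $f_t,\bar f_t$ be positive adapted functions on $\Lambda_N$, bounded by $|X_t|^2+|Y^k_t|^2$. Suppose that*
$$\bar f_t\ge p_Nf_t,\qquad\mathbb E_t\log f_{t+1}\ge\log\bar f_t+(\gamma_t-A)/d,$$
*with $\gamma_t\ge0$ and a constant $A\ge1$. Then $\langle\mu_N(\gamma)\rangle\le CA$ and $\langle\mathcal J(f)+\mathcal J(\bar f)\rangle\le CA/d$.*

*Proof.* By (8), the conditional increment of $\mu_N(\log f_t)$ is at least $\log\varrho_N+\mathcal J(f_t)+(\mu_N(\gamma_t)-A)/d$. The martingale preceding (5) gives $\mathbb E\mu_N(\log f_T)\le T\log\varrho_n+O(1)$ as $T\to\infty$. Summing proves the bounds on $\gamma$ and $\mathcal J(f)$. Jensen's inequality gives $\mathbb E_t\log\bar f_{t+1}\ge\log p_N\bar f_t-A/d$, so the same argument bounds $\mathcal J(\bar f)$. ∎

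The lemma applies to $q$, to $\omega_{M/d}(\cdot,\cdot+r)$ and to $s(\cdot,\cdot+r)$, uniformly in $r\ne0$.

We will use it to control oscillations. Suppose $N\le C'\sqrt d$ and $\langle\mathcal J(f)\rangle\le C'/d$. Let $I_\delta$ be the set of sites in $[\delta N,(1-\delta)N]^m$. The integrand of $\mathcal J(f)$ at $x$ is at least $c\min(1,z^2)$, for each increment $z$ of $\log(f/h_N)$ from $x$ to a neighbour. On $I_\delta$ we have $\mu_N\ge N^{-m}/C'$, and the increments of $\log h_N$ are at most $C'/N$. Therefore
$$N^{-m}\sum_{x\in I_\delta}\sum_{a\in K}\Big\langle\min\Big(1,\log^2\frac{f(x+a)}{f(x)}\Big)\Big\rangle\le\frac{C'}{N^2}.\tag{9}$$

Let $x_0,\dots,x_L$, with $L\le N$, be a random path in $I_\delta$ with steps in $K$, independent of the weights. Suppose each $x_j$ has point masses at most $C'N^{-m}$. By (9) and a union bound, with probability $1-o(1)$ all ratios $f(x_j+a)/f(x_j)$ lie in $[e^{-1},e]$. By Cauchy–Schwarz and Markov's inequality,
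$$\mathbf P\Big(\max_j\Big|\log\frac{f(x_j)}{f(x_0)}\Big|>z\Big)\le\frac{C'L}{zN}+o(1).\tag{10}$$

Next, let $S^j_t(x)$ be the quantity $S$ of Lemma C.1 with weights $p_N^j(x,\cdot)$. Put $\Phi_t^j=\mu_N(\log S_t^j)-j\log\varrho_N$. As in (6), $S^{j+1}\ge p_NS^j$, so $\Phi^{j+1}\ge\Phi^j$. Also $S^j_{t+1}(x)$ is at least the quantity $S^+$ with weights $p_N^{j+1}(x,\cdot)$. Lemma C.1 gives
$$\mathbb E_t\Phi^j_{t+1}\ge\Phi^{j+1}_t+\log\varrho_N-\frac{\kappa-1}{2d}-\frac Cd\sqrt{\mu_N(\Delta_t^{j+1})}-Cd^{-3/2},\tag{11}$$
where $\Delta^j_t(x)$ is the corresponding value of $\Delta$.

**Lemma D.2.** *Let $N$ be admissible and $\tau\ge1$. The subprobability measures $\nu_x(y)=p_N^\tau(x,y)\bar s(y)/S^\tau(x)$ satisfy*
$$\Big\langle\sum_x\mu_N(x)\,\|\nu_x-\hat p_N^\tau(x,\cdot)\|_1\Big\rangle\le C\sqrt{\tau/d}.$$

*Proof.* Iterating (11) gives $\mathbb E_t\Phi^0_{t+\tau}\ge\Phi_t^\tau+\tau\log\varrho_N-C\tau/d$. Since $\mathbb E\Phi^0_T\le T\log\varrho_n+O(1)$, we obtain $\langle\Phi^\tau-\Phi^0\rangle\le C\tau/d$. By invariance of $\mu_N$,
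$$\Phi^\tau-\Phi^0=\sum_{x,y}\mu_N(x)\,\hat p_N^\tau(x,y)\log\frac{\hat p_N^\tau(x,y)}{\nu_x(y)} .$$
Put the missing mass of $\nu_x$ at an extra point and apply Pinsker's inequality. ∎

**Lemma D.3 (Activations align).** *Let $\nu_t$ be adapted probability measures on $\Lambda$. Suppose that, for each $a\in K$,*
$$\|\nu_t-\nu_t(\cdot+a)\|_1\to0,\qquad\|\nu_{t+1}-\nu_t\|_1\to0,\qquad q_t(x+a)/\bar q_t(x)\to1$$
*in probability, where $x\sim\nu_t$. Then $\theta_t(x,y)\to0$ in probability for $(x,y)\sim\nu_t^{\otimes2}$.*

*Proof.* Let $\mathsf c_t(x,y)$ be the cosine between $X_t(x)$ and $X_t(y)$, taken to be zero off $\Lambda^2$. Then
$$\cos\theta(x,y)=3^{-m}\sum_{a\in K}\Big(\frac{q(x+a)q(y+a)}{\bar q(x)\bar q(y)}\Big)^{1/2}\mathsf c(x+a,y+a).$$
The ratios are bounded, so the hypotheses give $\langle\nu^{\otimes2}(\cos\theta)\rangle=\langle\nu^{\otimes2}(\mathsf c)\rangle+o(1)$. By the arc-cosine formula [6], up to a conditional $L^1$ error $O(d^{-1/2})$,
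$$\mathsf c_{t+1}=\cos\theta_t+\frac{(\alpha_+-\alpha_-)^2}{2\pi}(\sin\theta_t-\theta_t\cos\theta_t).$$
Shift invariance now gives $\langle\nu^{\otimes2}(\sin\theta-\theta\cos\theta)\rangle\to0$. The integrand vanishes at zero and is strictly increasing on $[0,\pi]$. ∎

By (9) for $q$, this lemma applies to the uniform measure on any admissible cube of side $O(\sqrt d)$.

## E Upper Bounds

**Proposition E.1.** *We have*
$$\lambda_{\rm act}\le\lambda_{\rm mf}-\frac{3\kappa-1-o(1)}{4d},\qquad\lambda_1\le\lambda_{\rm mf}-\frac{\kappa-1-o(1)}{4d}.$$

*Proof.* Let $Y$ be either $X$ or a typical tangent, and let $\lambda_Y$ be its exponent. Fix $\varepsilon\in(0,1)$. The function $\psi(u,v)=u^{1+2\varepsilon}v^{-\varepsilon}$ has positive definite Hessian on $(0,\infty)^2$. Put
$$Z(x)=\frac{(|Y(x)|^2,|X(x)|^2)}{h(x)},\qquad\Psi=\mu(\psi(Z)),\qquad\bar\Psi=\mu(\psi(\hat pZ))\le\Psi .$$
Define probability measures $\nu'=\mu\,\psi(Z)/\Psi$ and $\nu=\mu\,\psi(\hat pZ)/\bar\Psi$. Then
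$$\Psi_{t+1}=\varrho_n^{1+\varepsilon}\,\bar\Psi_t\sum_x\nu_t(x)\,\psi(\xi^Y(x),\xi^X(x)),$$
where $\xi^Y(x)$ and $\xi^X(x)$ are the one-layer multipliers, each distributed as $\xi$. The contribution of one row to $\nu(\xi^Y)$ is
$$B=\sum_x\nu(x)\,\phi'(g\cdot\bar X(x))^2\,\frac{(g\cdot\bar Y(x))^2}{|\bar Y(x)|^2}.$$

At $(1,1)$, the gradient of $\psi$ is $(1,0)+O(\varepsilon)$ and its Hessian is $O(\varepsilon)$. Taylor expansion therefore gives
$$\mathbb E_t\log\sum_x\nu(x)\psi(\xi^Y,\xi^X)\le-\frac{\operatorname{Var}B}{2d}+\frac{C\varepsilon}d+Cd^{-3/2}.$$
By Jensen's inequality $\Psi\ge\psi(\mu(Z))$, so $\mathbb E\log\Psi_t$ grows at rate at least $2(1+2\varepsilon)\lambda_Y-2\varepsilon\lambda_{\rm act}$. Using (5), we get
$$2(\lambda_Y-\lambda_{\rm mf})\le-\langle\log(\Psi/\bar\Psi)\rangle-\frac{\langle\operatorname{Var}B\rangle}{2d}+\frac{C\varepsilon+o(1)}d.\tag{12}$$

We now check the hypotheses of Lemma D.3. By (5) and (12), $\Psi/\bar\Psi\to1$ in probability. With coordinatewise division,
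$$\Psi/\bar\Psi=\sum_{x,y}\nu(x)\,\hat p(x,y)\,\psi\big(Z(y)/\hat pZ(x)\big).$$
Strict convexity shows that, for $x\sim\nu$, we have $Z(y)/\hat pZ(x)\to(1,1)$ for all neighbours $y\in\Lambda$. Consequently, for each $a\in K$,
$$\Big\langle\sum_x\Big(\nu(x)\frac{\mu(x+a)}{\mu(x)}-\nu'(x+a)\Big)_+\Big\rangle\to0.\tag{13}$$

Taking $a=0$ gives $\|\nu-\nu'\|_1\to0$. Since $\mathbb E_t\|\nu'_{t+1}-\nu_t\|_1\le Cd^{-1/2}$, the second hypothesis holds.

Take $a=e_i$ and $j\le n/2$. By (13), the average $\nu$-mass of the slice $\{x_i=j\}$ is at most that of the next slice plus $o(1)$. As $n\to\infty$, each fixed slice therefore has vanishing mass. The same holds at the opposite faces. So the distance from $x\sim\nu$ to the boundary tends to infinity, and $h(x+a)/h(x)\to1$. Now (13) gives the first hypothesis, and the convergence of $Z(y)/\hat pZ(x)$ gives the third.

Thus $\theta(x,y)\to0$ under $\nu^{\otimes2}$. The slopes at $x$ and $y$ differ with probability $\theta/\pi$. By sign symmetry and the Gaussian fourth-moment formula,
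$$\langle\operatorname{Var}B\rangle=\kappa-1+2\kappa\Big\langle\sum_{x,y}\nu(x)\nu(y)\cos^2\angle(\bar Y(x),\bar Y(y))\Big\rangle+o(1).$$
This is at least $\kappa-1-o(1)$, and it equals $3\kappa-1+o(1)$ when $Y=X$. Insert this in (12) and let $\varepsilon\to0$. ∎

Together with (5), this proves the formula for $\lambda_{\rm act}$.

## F Lower Bounds: Proof of Theorem 4.1

After passing to a subsequence, we are in one of two cases.

- **Case I:** $n/\sqrt d$ is bounded. Put $N=n$.
- **Case II:** $n/\sqrt d\to\infty$. Fix $R\ge1$ and put $N=\lceil R\sqrt d\,\rceil$.

### F.1 The energy profile is not exponential

Fix $0<\beta\le\delta<1/10$. Put $L=\lfloor\beta N\rfloor$, and let $x,y$ be independent and uniform in $I_{3\delta}$. For a positive function $f$, define
$$\Xi(f)=\log\frac{f(x+Le_1)\,f(y)}{f(x)\,f(y+Le_1)}.$$

**Proposition F.1.** *For every deterministic sequence $\varepsilon\to0$, we have $\mathbf P(|\Xi(q)|\le\varepsilon)\to0$.*

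*Proof in Case I.* By (8), the conditional increment of $\mu(\log q_t)$ is exactly $\log\varrho_n+\mathcal J(q_t)+\mathbb E\log\xi$. Hence, by Proposition E.1,
$$\langle\mathcal J(q)\rangle\le2(\lambda_{\rm act}-\lambda_{\rm mf})-\mathbb E\log\xi=o(1/d)=o(N^{-2}).$$
The argument for (10), applied to $q/h$, gives $\Xi(q)-\Xi(h)\to0$ in probability. The claim follows because $u\mapsto\sin\pi(u+\beta)/\sin\pi u$ is strictly decreasing.

*Proof in Case II.* Put $\tau=N^2$, $F=p^\tau q_t$ and $Q=q_{t+\tau}/F$. We show that $\Xi(F)$ does not concentrate at zero and that $\Xi(Q)\to0$.

**Step 1: comparison with the heat flow.** Iterate $q_{t+1}=\xi_{t+1}\,pq_t$. This expresses $Q(x')$ as the average of $\prod_{j=1}^\tau\xi_{t+j}(y_j)$ over paths ending at $y_\tau=x'$. The path weights are proportional to $q_t(y_0)\prod_jp(y_j,y_{j-1})$ and are known at time $t$. So
$$\mathbb E_tQ=1,\qquad\mathbb E_tQ^{-1}\le(\mathbb E\xi^{-1})^\tau\le C'.$$
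Let $x^*$ be a further uniform site in $[(1-\frac32\delta)N,(1-\delta)N]^m$. Apply (10) along the discretized segment from $x$ to $x^*$. Together with the last display, it shows that $F(x)/F(x^*)$ is bounded away from zero in probability.

**Step 2: the shape of $F$.** The kernel $p$ is a product of one-dimensional kernels $\mathsf p$, with
$$\mathsf p^j(a,b)=\frac2{n+1}\sum_{l=1}^n\Big(\frac{1+2\cos\frac{\pi l}{n+1}}3\Big)^j\sin\frac{\pi la}{n+1}\sin\frac{\pi lb}{n+1}.$$
Multiplied by $N^3/(ab)$, this is a Riemann sum with Gaussian domination when $j\asymp N^2$. It follows that
$$\frac{N\,\mathsf p^j(a,b)}{H_{j/\tau}(a/N,b/N)}\to1,\qquad H_z(u,v)=\sqrt{\frac3{\pi z}}\,e^{-3(u^2+v^2)/(4z)}\sinh\frac{3uv}{2z},\tag{14}$$
uniformly for $1\le a,b\le C'N$ and $\tau/C'\le j\le\tau$. Here $H$ is the heat kernel of the half-line with absorption at zero.

All $2\times2$ minors of $\mathsf p$ are nonnegative. By Cauchy–Binet, so are those of $\mathsf p^\tau$. Hence $\mathsf p^\tau(a,b)/\mathsf p^\tau(a^*,b)$ is nonincreasing in $b$ when $a<a^*\le N$. For $u=a/N$ and $u^*=a^*/N\ge u+\delta/2$, this monotonicity and (14) show that the ratio is within $o(1)$ of
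$$e^{3(u^{*2}-u^2)/4}\,\frac{\sinh(3uv/2)}{\sinh(3u^*v/2)},\qquad v=b/N,\tag{15}$$
uniformly in all $b$, because (15) tends to zero as $v\to\infty$.

Now $F(x')/F(x^*)$ is the average of a product of $m$ such ratios, under the probability measure proportional to $p^\tau(x^*,\cdot)q_t$. As a function of $x'/N\in[3\delta,1-2\delta]^m$, it is thus uniformly within $o(1)$ of a compact family $\mathscr F$. This family consists of the averages of products of (15) against probability measures on $[0,\infty]^m$, with $u^*\in[1-\frac32\delta,1-\delta]^m$.

Every nonzero $f\in\mathscr F$ is positive and real analytic on $(0,1-\frac32\delta)^m$, and tends to zero as $u_1\to0$. So $f(u+\beta e_1)/f(u)$ is analytic and nonconstant, and its level sets are null. The cross ratio of $f$ at two independent uniform points is therefore almost surely different from one.

By Step 1, outside an event of arbitrarily small probability we may restrict to a compact subset of $\mathscr F\setminus\{0\}$. Since $F$ and $x^*$ are independent of $(x,y)$, compactness gives $\mathbf P(|\Xi(F)|\le\varepsilon)\to0$ for every sequence $\varepsilon\to0$.

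**Step 3: the noise is a common factor.** Let $x'$ be one of the four sites in $\Xi$, and let $b_j$ be the law of $y_j$ under its path measure. By Steps 1 and 2, we may assume that $F(x')/F(x^*)$ is bounded below. The decay of (15) then makes $y_0/N$ tight.

Given $y_0$, the path is a bridge. For $j/\tau$ away from $0$ and $1$, (14) shows that its rescaled marginals converge locally uniformly to a bounded and tight family of probability densities. So, apart from arbitrarily small mass, the measure $b_j(y')/\tau$ is bounded by a constant times the uniform measure on $\{1,\dots,\tau\}\times\Lambda_{R'N}$, for some fixed integer $R'$.

Let $o$ be a further uniform site of $\Lambda_N$. Lemma D.3 on $\Lambda_{R'N}$ gives
$$V:=\frac1d\sum_{j=1}^\tau\sum_{y'}b_j(y')\,\mathbb E_t\,\theta_{t+j-1}(y',o)^2\to0\quad\text{in probability}.$$
Put $Q_o=\prod_{j=1}^\tau\xi_{t+j}(o)$. Jensen's inequality over paths gives
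$$\log\frac{Q(x')}{Q_o}\ge\sum_{j=1}^\tau\sum_{y'}b_j(y')\log\frac{\xi_{t+j}(y')}{\xi_{t+j}(o)} .$$
The right side is a sum of martingale differences. Its variance is at most $CV$, since conditionally $\|\xi(y')-\xi(o)\|_4\le C\theta(y',o)d^{-1/2}$.

Also $\mathbb E_tQ_o=1$ and $\mathbb E_t(Q_o^2+Q_o^{-1})\le C'$. Therefore $\langle(Q_o-Q(x'))_+\rangle\to0$. The two means are equal, so $\langle|Q_o-Q(x')|\rangle\to0$, and $Q(x')/Q_o\to1$ in probability. Hence $\Xi(Q)\to0$, and shift invariance finishes the proof. ∎

### F.2 Tangents decorrelate

**Proposition F.2.** *For independent uniform $x,y\in\Lambda_N$, we have $d\sin\theta(x,y)\to\infty$ and $\bar s(x,y)/\bar s(x)\to1$ in probability.*

*Proof.* It suffices to take $x,y\in I_{3\delta}$, for each small $\delta$. Fix $M$, and put $\eta=M/d$ and $\varsigma^2=\bar\omega/\bar q$. The ratio
$$\bar\omega_\eta/\bar q=(\varsigma^{-2}+\eta^{-2})^{-1}$$
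is at most $\eta^2/2$ if $\varsigma\le\eta$, and exceeds $4\eta^2/5$ if $\varsigma>2\eta$.

By Lemmas C.2 and D.1, (9) holds for $\bar q$ and for $\bar\omega_\eta(\cdot,\cdot+r)$, uniformly in $r\neq0$. Average over the $O(N^m)$ values of $r=y-x$ and use (10). Outside an event of probability $C'\beta+o(1)$, with $C'$ independent of $\beta$, the inequality $\varsigma(x,y)\le\eta$ then implies
$$\varsigma(x+je_1,y+je_1)\le2\eta\qquad(0\le j\le L).$$

In that case the normalized patches along the two segments differ by at most $4\eta$. With probability $1-o(1)$, every pixel in these normalized patches has norm at least $c$. Comparing the pixels at offsets $0$ and $e_1$ and summing over $j$ gives $|\Xi(q)|\le CL\eta\to0$.

Proposition F.1 thus yields $\limsup\mathbf P(\varsigma\le\eta)\le C'\beta$, and $\beta$ is arbitrary. By Lemma D.3, $\varsigma=\sin\theta$ with probability $1-o(1)$. This proves the first claim.

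Lemmas C.3 and D.1 give, uniformly in $r\ne0$,
$$\Big\langle\sum_x\mu_N(x)\Big(1-\frac{\bar s(x,x+r)}{\bar s(x)}\Big)\mathbf 1\{x+r\in\Lambda,\ \sin\theta(x,x+r)\ge M/d\}\Big\rangle\le\frac CM .$$
Average over $r$, use the first claim, and let $M\to\infty$. ∎

### F.3 Conclusion of the proof

Fix $\varepsilon>0$ and put $\tau=\lceil\varepsilon N^2\rceil$. In the notation of Lemma D.2,
$$\Delta^\tau(x)=1-\sum_{y,y'}\nu_x(y)\nu_x(y')\frac{\bar s(y,y')}{\bar s(y)}.$$
That lemma and reversibility give
$$\langle\mu_N(\Delta^\tau)\rangle\le C'\sqrt\varepsilon+\sum_{y,y'}\mu_N(y)\,\hat p_N^{2\tau}(y,y')\Big\langle1-\frac{\bar s(y,y')}{\bar s(y)}\Big\rangle .$$
Since $p_N^{2\tau}\le C\tau^{-m/2}$, the weights in this sum are at most $C_\varepsilon N^{-2m}$. The sum is therefore $o(1)$ by Proposition F.2.

Apply (11) with $j=\tau-1$, use $\Phi^\tau\ge\Phi^{\tau-1}$, and sum over $t$. Each $S_t^{\tau-1}(x)$ is at most the square of the distance in (3). Choose the ultrafilter to realize the lower limit in (3). Twice that lower limit is then at least
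$$\log\varrho_N-\frac{\kappa-1}{2d}-\frac{C'\varepsilon^{1/4}+o(1)}d .$$
Let $\varepsilon\to0$. In Case I, $\varrho_N=\varrho_n$. In Case II, $\log(\varrho_n/\varrho_N)\le C/(R^2d)$, and we let $R\to\infty$.

The sequence was arbitrary, so (3) holds uniformly over generic data. For other linearly independent data, condition on the first $2n$ layers and use Fatou's lemma. The variables $\log\Gamma_t$ supply the required lower bound.

Finally, the product of the distances in (3) for the indices $1,\dots,k$ is at most a constant times $\|\wedge^kJ_\ell\|$. Hence
$$\lambda_1+\dots+\lambda_k\ge k\Big(\lambda_{\rm mf}-\frac{\kappa-1+o(1)}{4d}\Big).$$
Each term is at most $\lambda_1$, so Proposition E.1 completes the proof of Theorem 4.1. ∎

## G The Unstable Spectrum: Proof of Theorem 4.2

Fix $n\ge2$ and $k$, and let $d\to\infty$. Lemmas C.1, C.3, D.1 and D.2 did not use $n\to\infty$, and we apply them with $N=n$. Choose data that are generic and typical for each index $i\le k$.

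Every image satisfies $\sum h|\bar Y|^2=\varrho_n\sum h|Y|^2$. So (7), with weights $w=h$, gives
$$2d(\lambda_k^\perp-\lambda_{\rm mf})=-\Big\langle\frac12\operatorname{Var}\Sigma_{kk}+\sum_{i<k}\mathbb E\Sigma_{ik}^2\Big\rangle+o(1).\tag{16}$$
We identify the limiting geometry of the fields $E_0,\dots,E_k$. All limits are in probability.

By Lemma D.1, $q/h$ becomes constant up to a factor $1+o(1)$. Thus $h(y)|E_0(y)|^2\to\mu(y)$, and
$$|\cos\theta(y,y')|\le\sum_{a\in K}\sqrt{\hat p(y,y+a)\,\hat p(y',y'+a)}+o(1).$$
For $y\ne y'$ this sum is less than one, because $h(y+e_j)/h(y)$ is strictly decreasing in $y_j$. So $\sin\theta(y,y')$ is bounded below.

Now fix $1\le i\le k$ and use the lemmas with $i$ in place of $k$. Lemmas C.3 and D.1 give $\bar s(y,y')/\bar s(y)\to1$ for $y\ne y'$. Take $\tau=\lfloor\sqrt d\rfloor$ in Lemma D.2. The weights $p^\tau(x,\cdot)$ become proportional to $h$, so $h(y)\bar s(y)/S\to\mu(y)$, where $S$ has weights $h$.

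We have $|E_i(y)|^2\ge\bar s(y)/S$ and $\sum_yh(y)|E_i(y)|^2=1$. It follows that
$$h(y)|E_i(y)|^2\to\mu(y),\qquad\frac{\bar s(y,y')}{S|E_i(y)|^2}\to1\quad(y'\ne y).$$
Hence $E_i(y)$ becomes orthogonal to every $E_j(y')$ with $j\le i$ and $(j,y')\ne(i,y)$.

The Gaussians $\sqrt{h(y)}\,g\cdot E_i(y)$, for $i\ge1$, thus become independent with variances $\mu(y)$, and independent of all the pre-activations. Put
$$\iota_n=\sum_y\mu(y)^2=\Big(\frac3{2(n+1)}\Big)^m .$$
Then, for $0\le i<k$,
$$\mathbb E\Sigma_{ik}^2\to\kappa\iota_n,\qquad\operatorname{Var}\Sigma_{kk}=\operatorname{Var}\Big(\sum_y\mu(y)\phi'(g\cdot\bar X(y))^2\Big)+2\kappa\iota_n+o(1).$$
The variance on the right does not depend on $k$. Subtracting (16) from its case $k=1$ gives
$$\lim_{d\to\infty}2d(\lambda_1^\perp-\lambda_k^\perp)=(k-1)\,\kappa\,\iota_n .$$

By (4) and Theorem 4.1, $2d(\lambda_1^\perp-\lambda_{\rm act})\to\kappa$ as $\min(n,d)\to\infty$. For $k\ge2$ we have $\lambda_k^\perp\le\lambda_k\le\lambda_{k-1}^\perp$, and $k=1$ is covered by Theorem 4.1. Since $n^m\iota_n\to(3/2)^m$, the first assertion follows. The second follows by taking $z$ on either side of $(2/3)^m$. ∎

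## H Absence of Collapse: Proof of Corollary 4.4

Fix large $n$ and $d$. Constants may now depend on both. Write $r_\ell=|\hat X_\ell-\hat X'_\ell|$. Layer $\ell$ changes $\log r$ by at most $\log(2\Gamma_\ell^2)$ in absolute value.

For $X_0\in\mathcal K$ and a unit vector $Y\perp X_0$, Theorem 4.1 gives
$$\mathbb E\log\frac{\operatorname{dist}(J_\ell Y,\mathbb RX_\ell)}{|X_\ell|}\to\infty .$$
For fixed $\ell$, the network is almost surely linear near $X_0$. By dominated convergence, the displayed expectation is the limit of $\mathbb E\log(r_\ell/r_0)$ along pairs of unit inputs that approach $X_0$ with limiting direction $Y$.

Compactness now gives the following. For every $A$ there is $\delta>0$ such that each pair with $\hat X_0\in\mathcal K$ and $0<r_0\le\delta$ has a depth $\ell$, bounded uniformly over such pairs, with $\mathbb E\log(r_\ell/r_0)\ge A$.

From an arbitrary pair, run $L_0$ layers. If the first orbit is then in $\mathcal K$ and $r\le\delta$, run the corresponding further layers. This defines a stopping time $T$, bounded by a constant $L$. For small $r_0$, the second stage occurs with probability at least $\delta_0/2$, by Lemma B.1. Taking $A$ large gives $\mathbb E\log(r_T/r_0)\ge1$ for all small $r_0$.

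The exponential moments of $\log\Gamma_\ell$ then show that, for small $b>0$ and all pairs,
$$\mathbb E\,r_T^{-2b}\le(1-b)\,r_0^{-2b}+C .$$
Repeat the construction to obtain stopping times $T_j$. Choose $\gamma>1$ with $\gamma^L(1-b)\le1$. The conditional increment of $\gamma^{T_j}r_{T_j}^{-2b}$ is at most $C\gamma^{T_j}$. Stop at $T_*$, the first $T_j$ that is at least $\ell$. This gives
$$\mathbb E\,r_{T_*}^{-2b}\le r_0^{-2b}+C .$$
Finally, $r_\ell^{-1}\le r_{T_*}^{-1}\prod_{t=\ell+1}^{\ell+L}2\Gamma_t^2$. By Cauchy–Schwarz, $\mathbb E\,r_\ell^{-b}$ is bounded uniformly in $\ell$. ∎
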